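# Uniform coverage of small confidence sets for the mean of a spherically symmetric distribution

Claude

*Autonomous unpublished manuscript*

**Summary.** Samworth (2005) proposed an analytic confidence sphere for the centre $\theta$ of a $k$-variate spherically symmetric distribution of known shape and scale. It is centred at a positive part Stein estimator, and its data-dependent radius never exceeds the usual radius $c$. Its coverage was established only for small and for large $\|\theta\|$. We prove that, at any fixed level and for all sufficiently large $k$, the coverage probability exceeds the nominal level at every $\theta$. This holds for every shrinkage constant $a\in(0,c^2)$, under the normal, double-exponential and multivariate $t$-distributions (with at least one degree of freedom). More generally, it holds when $\log\|X-\theta\|$ has a smooth, positive, log-concave density whose standard deviation is bounded above and is at least a large multiple of $1/k$. At levels above one half, the order $1/k$ cannot be improved. For $a=k-2$ and levels from $2/3$ to $0.95$, it suffices that $k\geqslant40$ in the normal case and $k\geqslant60$ in the double-exponential case. For a fixed bounded, positive, smooth density and all sufficiently small $a$, dominance holds if and only if $k\geqslant4$.

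*Keywords*: Confidence sets; Coverage probability; Log-concavity; Multivariate $t$-distribution; Spherically symmetric distribution; Stein estimator; Volume

## 1. Introduction

Consider an observation $X$ in $\mathbb R^k$, $k\geqslant3$, with density $f(\|x-\theta\|^2)$. Throughout, $f$ is known, and is positive and continuously differentiable on $(0,\infty)$. Given $\alpha\in(0,1)$, define $c$ by $\mathbb P_\theta(\|X-\theta\|>c)=\alpha$, so that the usual confidence set is

$$C^0(X)=\{\theta:\|X-\theta\|^2\leqslant c^2\}.$$

For $0<a<c^2$, write $T_S^+(X)=(1-a/\|X\|^2)_+X$. Samworth (2005), theorem 1, expanded the upper $\alpha$-point of $\|T_S^+(X)-\theta\|^2$ about $\theta=0$, and was led to the *analytic confidence set*

$$C(X)=\bigl\{\theta:\|T_S^+(X)-\theta\|^2\leqslant\min\{(c-a/c)^2+b\|X\|^2,\;c^2\}\bigr\},\tag{1.1}$$

where

$$b=\frac1k\Bigl(1-\frac a{c^2}\Bigr)\Bigl\{\frac{a(k-1)}{c^2+a}-\frac{2ac^2}{(c^2+a)^2}-\frac{2a^2}{c^2+a}\frac{f'(c^2)}{f(c^2)}\Bigr\}+\frac{a(k-1)}{c^2k}.$$

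The radius is at most $c$, and is less than $c$ on a set of positive measure. We say that a confidence sphere with these two properties *dominates* $C^0(X)$ if its coverage probability is strictly greater than $1-\alpha$ for every $\theta\in\mathbb R^k$.

The main coverage result for set (1.1) is theorem 2 of Samworth (2005). Under conditions on $a$ and $f'(c^2)/f(c^2)$, it shows that $C(X)$ covers $\theta$ whenever $C^0(X)$ does, provided that $\|\theta\|$ is below a bound which is at most $c-a/c$. In the normal case with $a=k-2$, this range remains bounded as $k\to\infty$. A result of Hwang and Chen (1986) deals with sufficiently large $\|\theta\|$. Samworth noted that his method could not reach the values in between, and in his Section 5 he left open whether $C(X)$ dominates $C^0(X)$ for large $k$. We answer this question affirmatively for all three families of distributions that he studied, and for many others.

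Dominance results for recentred spheres have mostly kept the radius equal to $c$. See Hwang and Casella (1982, 1984) for the normal distribution, and Ki and Tsui (1985), Hwang and Chen (1986) and Robert and Casella (1990) for other spherically symmetric distributions. These sets gain coverage but save no volume. Shinozaki (1989) and Tseng and Brown (1997) obtained volume reductions under normality, with sets that are not spheres. The variable radius spheres of Casella and Hwang (1983) and Abeysekera and Kabaila (2017) also assume normality, and their coverage is checked numerically. Casella and Hwang (2012) survey the area. We know of no published proof of dominance for a sphere of reduced radius under the multivariate $t$- or double-exponential distribution.

In Section 2 we place inside $C(X)$ a smaller set whose coverage event is a linear inequality in the cosine of the angle between $\theta$ and $X-\theta$. This lets us weigh the probability gained outside the usual sphere against the probability lost inside it, so no inclusion between coverage events is needed. Section 3 contains the main theorem, a converse, and a version with explicit constants. Section 4 treats weak shrinkage in a fixed dimension, and Section 5 records what remains open. All proofs are in Appendix A.

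## 2. Constructing the comparison sets

Put

$$s=\frac a{c^2},\qquad t=\frac{\|\theta\|}c,\qquad R=\frac{\|X-\theta\|}c,\qquad Q=R^2,$$

and let $h$ be the density of $Q$. Thus $0<s<1$ and $\mathbb P(Q>1)=\alpha$. Let $U$ be the cosine of the angle between $X-\theta$ and $\theta$, using any fixed direction when $\theta=0$. Then $U$ is independent of $Q$, and is distributed as one co-ordinate of a uniform point on the unit sphere. Collecting terms in the definition of $b$ gives

$$\frac bs=2-s-\frac4{k(1+s)^2}+\frac{2\nu s(1-s)}{k(1+s)},\qquad \nu=-\frac{c^2f'(c^2)}{f(c^2)}-\frac k2.\tag{2.1}$$

For $0<d\leqslant1$, define

$$V_d(p)=\begin{cases}p+d-s,&0\leqslant p\leqslant s,\\ 1-s(1-d)/p,&p>s,\end{cases}$$

and

$$C_d^-(X)=\{\theta:\|T_S^+(X)-\theta\|^2\leqslant c^2V_d(\|X\|^2/c^2)\}.$$

This set may be empty, and serves only as a tool. It is contained in the sphere

$$C_d(X)=\bigl\{\theta:\|T_S^+(X)-\theta\|^2\leqslant c^2-c^2(1-d)\min(1,a/\|X\|^2)\bigr\},\tag{2.2}$$

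whose radius is less than $c$ for *every* $X$ when $d<1$.

Let $\xi=(Q-1)/(1+s-Q)$ if $Q<1+s$, and $\xi=\infty$ otherwise.

**Lemma 1.** Let $\kappa=(t^2-d)_+$ and

$$M_t=\{Q\geqslant1+s\}\cup\{Q<1+s,\ \ 2tRU+Q+d-s<\kappa\xi\}.$$

Then $\{\theta\notin C_d^-(X)\}\subseteq M_t$, with equality if $t^2>d$.

**Lemma 2.** We have $C_d^-(x)\subseteq C(x)$ for all $x$ in each of the following cases:

(a) $\nu\geqslant0$, $ks\geqslant2$ and $d=s-1/k$;

(b) $b/s\geqslant2-s-\zeta$ for some $\zeta\in[0,1/16]$, and $d=\max(s,\frac12)-4\zeta$.

Our task is therefore to show that $\mathbb P(M_t)<\alpha$ for all $t\geqslant0$.

## 3. Coverage of the analytic confidence set

Let $\sigma$ be the standard deviation of $\log Q$, which measures the relative thickness of the shell about $\theta$ in which $X$ typically falls. The density of $\log Q$ is log-concave exactly when

$$yf'(y)/f(y)\ \text{ is non-increasing on }(0,\infty).\tag{3.1}$$

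This condition holds when $X$ has a log-concave density, but it also permits polynomial tails. Our main result is the following.

**Theorem 1.** For each $\alpha\in(0,1)$ and $\varepsilon\in(0,\frac14]$ there is a constant $K=K(\alpha,\varepsilon)$ with the following property. Suppose that $f$ satisfies condition (3.1), that $\sigma\leqslant1/\varepsilon$, that $0<a<c^2$ and that

$$k\geqslant K(1+s/\sigma).\tag{3.2}$$

(a) The analytic set $C(X)$ dominates $C^0(X)$.

(b) The set $C_d(X)$ dominates $C^0(X)$ for $\max(s,\varepsilon)\leqslant d<1$. If also $\sigma\leqslant1/K$, it does so for $\varepsilon\leqslant d<1$.

The standard normal distribution, the multivariate $t$-distribution with $N$ degrees of freedom and the double-exponential distribution with unit variances have $f(y)$ proportional to

$$e^{-y/2},\qquad(1+y/N)^{-(N+k)/2},\qquad\exp[-\{(k+1)y\}^{1/2}]$$

respectively. Each satisfies condition (3.1). With $\psi'$ denoting the trigamma function, the values of $\sigma^2$ are $\psi'(k/2)$, $\psi'(k/2)+\psi'(N/2)$ and $4\psi'(k)$. For $N\geqslant1$ these all lie in $[2/k,6]$, so condition (3.2) holds for large $k$, uniformly in $a$ and $N$. This settles Samworth's question.

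**Corollary 1.** For each $\alpha\in(0,1)$ there is a $k_0(\alpha)$ such that, for all $k\geqslant k_0(\alpha)$ and all $a\in(0,c^2)$, the set $C(X)$ dominates $C^0(X)$ under the normal distribution, the double-exponential distribution and every multivariate $t$-distribution with $N\geqslant1$.

Part (b) of theorem 1 allows a much smaller radius than that of set (1.1). Take $a=k-2$ and $\theta=0$, under the normal or double-exponential distribution. As $k\to\infty$, the radius of $C(X)$ divided by $c$ tends to 1 in probability. For $C_d(X)$ the limit is $d^{1/2}$, and any fixed $d\in(0,1)$ is eventually permitted.

The dependence on $s/\sigma$ in condition (3.2) is of the correct order.

**Proposition 1.** For each $\alpha<\frac12$ there is a constant $K'(\alpha)$ such that, if $\sigma<\infty$ and $s/\sigma\geqslant K'k$, then every sphere centred at $T_S^+(X)$ with radius at most $c$ has coverage probability below $1-\alpha$ for some $\theta$.

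The next theorem has explicit constants and does not need condition (3.1).

**Theorem 2.** Let $k\geqslant30$ and $2/k\leqslant s<1$. Suppose that

$$-\frac{h'(q)}{h(q)}(1+s-q)^2+2(1+s-q)\leqslant\frac{3ks}{8(1+s)}\qquad\text{for }0<q<1+s,\tag{3.3}$$

and that, for some $u\in(0,\frac13]$,

$$\mathbb P(Q<4u^2s+2/k)+(1-\alpha)\,\mathbb P(U>u)<\tfrac12\,\mathbb P(1<Q\leqslant1+s/2).\tag{3.4}$$

Then $C_d(X)$ dominates $C^0(X)$ for $s-1/k\leqslant d<1$. If $\nu\geqslant0$, so does $C(X)$.

Neither condition involves $\theta$. Since $h'(q)/h(q)=c^2f'(c^2q)/f(c^2q)+(k-2)/(2q)$, condition (3.3) is a lower bound on the relative increasing rate $f'/f$, in the spirit of Hwang and Chen (1986).

**Corollary 2.** Let $a=k-2$. Then $C(X)$ dominates $C^0(X)$

(a) for the standard normal distribution, if $\alpha\leqslant\frac13$ and $k\geqslant40+29\max\{0,\log(0.05/\alpha)\}$;

(b) for the double-exponential distribution with unit variances, if $0.05\leqslant\alpha\leqslant\frac13$ and $k\geqslant60$.

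## 4. Weak shrinkage in a fixed dimension

Samworth's simulations indicated possible undercoverage at intermediate $\|\theta\|$ when $k$ is small, which he attributed to the size of $a$. Taking $a$ sufficiently small does remove the problem, except in three dimensions.

**Theorem 3.** Fix $k$, $\alpha$ and a bounded $f$. There is an $a_0>0$ such that the following hold for all $a\in(0,a_0)$.

(a) If $k\geqslant4$, then $C(X)$ dominates $C^0(X)$.

(b) If $k=3$, then $\mathbb P_\theta\{C(X)\ni\theta\}<1-\alpha$ when $\|\theta\|=3c/2$.

## 5. Comments and generalizations

As in Section 5 of Samworth (2005), a translation moves the point of shrinkage to any fixed prior guess, and a linear transformation reduces elliptical symmetry with a known non-singular scatter matrix to the spherical case. All our results carry over.

We have not computed $K$ or $a_0$, and we do not claim that the dimensions in corollary 2 are the smallest possible. In particular, we leave open the normal case with $a=k-2$ and $k<40$. The bootstrap confidence set and the case of an unknown scale factor are not treated here.

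## Appendix A

Dividing $X$ and $\theta$ by $c$ leaves $s$, $t$, $b$, $\nu$, $\sigma$ and $h$ unchanged. Except in Section A.6, we therefore take $c=1$ and $a=s$. We write $w=1+s-Q$, so that $w<2$, and $1+\xi=s/w$ when $w>0$.

The density of $U$ is $A_k(1-u^2)^{(k-3)/2}$, where

$$A_k=\frac{\Gamma(k/2)}{\pi^{1/2}\,\Gamma\{(k-1)/2\}}\leqslant\Bigl(\frac{k-1}{2\pi}\Bigr)^{1/2}.$$

Inserting a factor $v/u$ in the integral over $v\in(u,1)$ gives

$$\mathbb P(U>u)\leqslant\frac{(1-u^2)^{(k-1)/2}}{u\{2\pi(k-1)\}^{1/2}},\qquad 0<u<1.\tag{A.1}$$

The odd moments of $U$ vanish, and $\mathbb EU^{2j}=(2j-1)!!/\{k(k+2)\cdots(k+2j-2)\}$ is at most the corresponding moment of $N(0,1/k)$. Hence

$$\mathbb Ee^{\lambda U}\leqslant e^{\lambda^2/(2k)}\quad(\lambda\in\mathbb R),\qquad \mathbb Ee^{\lambda U^2}\leqslant(1-2\lambda/k)^{-1/2}\leqslant e^{2\lambda/k}\quad(0\leqslant\lambda\leqslant k/4).\tag{A.2}$$

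We use the following observation twice. Suppose that $\kappa>0$ and that a constant $\chi$ satisfies

$$\tfrac12\kappa(r-1)^2(r+1)+r^2+d-s\geqslant\chi r\qquad\text{for all }r>0.\tag{A.3}$$

When $w>0$ we have $\xi(R-1)=(R-1)^2(R+1)/w\geqslant\frac12(R-1)^2(R+1)$, and so $\kappa\xi-(Q+d-s)\leqslant R(\kappa\xi-\chi)$. Therefore

$$M_t\subseteq\{\xi>(2tU+\chi)/\kappa\}.\tag{A.4}$$

### A.1. Proof of lemma 1

Let $p=\|X\|^2=t^2+Q+2tRU$. If $p>s$, then

$$\|T_S^+(X)-\theta\|^2=Q-\frac{2sX^{\mathrm T}(X-\theta)}p+\frac{s^2}p.\tag{A.5}$$

Since $2X^{\mathrm T}(X-\theta)=p+Q-t^2$, this gives

$$p\,\{\|T_S^+(X)-\theta\|^2-V_d(p)\}=s(t^2-d)-(p-s)w.$$

If $p\leqslant s$, then $T_S^+(X)=0$, and $\theta$ is covered if and only if $t^2\leqslant p+d-s$.

Suppose that $t^2>d$. There is no coverage when $p\leqslant s$. Hence $\theta$ is covered if and only if $w>0$ and $p-s\geqslant s\kappa/w=\kappa(1+\xi)$. Substituting for $p$ shows that this is the complement of $M_t$.

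Suppose that $t^2\leqslant d$. Non-coverage with $p>s$ forces $w<0$, and non-coverage with $p\leqslant s$ forces $2tRU+Q+d-s<0$. In either case $M_t$ occurs. ∎

### A.2. Proof of lemma 2

Since $V_d\leqslant1$, we must show that $(1-s)^2+bp\geqslant V_d(p)$ for $p\geqslant0$. This holds at $p=0$, because $1-s+s^2\geqslant\max(s,\frac12)\geqslant d$. Both sides are linear on $[0,s]$, so it suffices to consider $p\geqslant s$. There the inequality reads

$$p(2-s-bp/s)\leqslant1-d.\tag{A.6}$$

By considering $s\leqslant\frac12$ and $s\geqslant\frac12$ separately, and using $s(2-s)\leqslant1$, we see that

$$(2-s)p(1-p)\leqslant\min(1-s,\tfrac12)\qquad\text{for }p\geqslant s.$$

In case (a), equation (2.1) bounds the left-hand side of inequality (A.6) by

$$(2-s)p(1-p)+\frac{4p^2}{k(1+s)^2}.$$

As $4/k\leqslant2s$, this quadratic is concave, and its derivative at $p=(1+s)/2$ is at most $-s(2-s)+2s/(1+s)\leqslant0$. Its maximum over $p\geqslant s$ is therefore attained in $[s,(1+s)/2]$, and is at most $1-s+1/k=1-d$.

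In case (b), the left-hand side is at most $(2-s)p(1-p)+\zeta p^2$. This is negative for $p\geqslant2$, and is at most $\min(1-s,\frac12)+4\zeta=1-d$ for $s\leqslant p\leqslant2$. ∎

### A.3. Proof of theorem 1

Let $g$ and $G$ be the density and distribution function of $\log Q$. We use two standard facts about a log-concave density:

- $g/G$ is non-increasing and $g/(1-G)$ is non-decreasing (Dümbgen and Rufibach (2009), lemma A.2);
- $1/12\leqslant\sigma^2(\sup g)^2\leqslant1$ (see Bobkov *et al.* (2022), Section 6).

Put $\eta=g(0)/\alpha$ and $\mu=\eta s$. The first fact gives $\sup g\leqslant g(0)/\min(\alpha,1-\alpha)$, so

$$\frac{\min(\alpha,1-\alpha)}{12^{1/2}\alpha\sigma}\leqslant\eta\leqslant\frac1{\alpha\sigma}.\tag{A.7}$$

In particular, $\eta\geqslant\eta_0$ for some $\eta_0=\eta_0(\alpha,\varepsilon)\in(0,1]$. By condition (3.2), we can make $(1+\mu)/k$ as small as we wish by increasing $K$. The functions $\log(1-G)$ and $\log G$ are concave, and their tangents at 0 give

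$$\mathbb P(Q>y)\leqslant\alpha y^{-\eta}\quad(y>0),\qquad\mathbb P(Q<y)\leqslant y^{\alpha\eta}\quad(0<y\leqslant1).\tag{A.8}$$

We shall choose $\delta\in(0,\varepsilon/2]$ and then $K$, both depending only on $\alpha$ and $\varepsilon$, so that the following holds.

*Claim.* If $\varepsilon\leqslant d<1$, and either $d\geqslant s-\delta$ or $\sigma\leqslant1/K$, then $\mathbb P(M_t)<\alpha$ for all $t\geqslant0$.

Part (b) follows from the claim and lemma 1. For part (a), concavity of $\log G$ gives

$$-\nu=\frac{g'(0)}{g(0)}\leqslant\frac{g(0)}{G(0)}=\frac{\alpha\eta}{1-\alpha}.$$

Thus $b/s\geqslant2-s-\zeta$ with $\zeta=\{4+2\alpha\mu/(1-\alpha)\}/k$. For large $K$ we have $4\zeta\leqslant\delta\leqslant\frac18$, and lemma 2(b) supplies a value $d\geqslant\max(\varepsilon,s-\delta)$ to which the claim applies.

To prove the claim, put $\kappa_1=100/\varepsilon$.

*Step 1: the range $\kappa\geqslant\kappa_1$.* Condition (A.3) holds with $\chi=\varepsilon/2$. Indeed, with $z=r-1$, its left-hand side minus its right-hand side is at least

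$$\kappa z^2/2-2|z|+\varepsilon/2\geqslant\varepsilon/2-2/\kappa>0.$$

Put $Z=(2tU+\varepsilon/2)/\kappa$. Since $t^2\leqslant2\kappa$ and $\kappa\geqslant400$, we have $|Z|\leqslant\frac14$. By inclusion (A.4), $M_t$ implies that $Q>1+sZ/(1+Z)$. Also

$$\log\Bigl(1+\frac{sZ}{1+Z}\Bigr)\geqslant\frac{sZ}{1+(1+s)Z}\geqslant s(Z-4Z^2)\geqslant\frac s\kappa\Bigl(2tU+\frac\varepsilon4-64U^2\Bigr).$$

Condition on $U$ and apply inequalities (A.8). Then apply the Cauchy–Schwarz inequality and bounds (A.2), taking $K$ so large that $128\mu/\kappa_1\leqslant k/4$. We obtain

$$\mathbb P(M_t)\leqslant\alpha e^{-\mu\varepsilon/(4\kappa)}\bigl(\mathbb Ee^{-4\mu tU/\kappa}\;\mathbb Ee^{128\mu U^2/\kappa}\bigr)^{1/2}\leqslant\alpha\exp\Bigl\{-\frac\mu\kappa\Bigl(\frac\varepsilon4-\frac{8\mu+128}k\Bigr)\Bigr\}.$$

This is less than $\alpha$ when $K$ is large.

*Step 2: the gain when $\kappa\leqslant\kappa_1$.* Let $\varepsilon_1=\varepsilon/(2\kappa_1)$. If $1<Q\leqslant1+\varepsilon_1s$, then $\kappa\xi\leqslant\varepsilon\leqslant Q+d-s$, so $M_t$ requires $U<0$. Hence

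$$\alpha-\mathbb P(M_t,\,Q>1)\geqslant\frac\alpha2\{1-(1+\varepsilon_1s)^{-\eta}\}\geqslant\frac\alpha2(1-e^{-\varepsilon_1\mu/2})\geqslant\gamma\min(1,\mu),\tag{A.9}$$

where $\gamma=\frac12\alpha(1-e^{-\varepsilon_1/2})$.

*Step 3: the loss when $\kappa\leqslant\kappa_1$.* We first arrange that

$$\mathbb P(Q<s-d+\delta)\leqslant\tfrac14\gamma\min(1,\mu).\tag{A.10}$$

The probability is 0 if $s\leqslant\varepsilon/2$. Otherwise the right-hand side is at least $\gamma\eta_0\varepsilon/8$. If $d\geqslant s-\delta$, the probability is at most $(2\delta)^{\alpha\eta_0}$, and we fix $\delta$ so that this is at most $\gamma\eta_0\varepsilon/8$. If $\sigma\leqslant1/K$, the probability is at most $(1-\varepsilon/2)^{\alpha\eta}$, which is sufficiently small for large $K$ by inequalities (A.7).

It remains to bound the probability of

$$L_t=M_t\cap\{s-d+\delta\leqslant Q\leqslant1\}.$$

On this event $2tRU<-\delta$, so $U<-u_0$, where $u_0=\delta/\{2(1+\kappa_1)^{1/2}\}$. The events $L_t$ increase with $t$ on $[0,d^{1/2}]$, so we may assume that $t^2\geqslant d$. Then, on $L_t$,

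$$t^2(1-U^2)\leqslant t^2+Q+2tRU<s+s\kappa/w.$$

Thus $1-U^2<s/\varepsilon+s/w\leqslant3s/(\varepsilon w)$, and so

$$0\leqslant1-Q<w<\frac{3s}{\varepsilon(1-U^2)}.$$

For every $y>0$ we have $\mathbb P(1-y<Q\leqslant1)\leqslant2y/(\varepsilon\sigma)$. For $y\leqslant\frac12$ this follows from $\sup g\leqslant1/\sigma$, and for $y>\frac12$ from $\varepsilon\sigma\leqslant1$. By inequalities (A.7), there is therefore a constant $K_1(\alpha,\varepsilon)$ such that

$$\mathbb P(L_t\mid U)\leqslant K_1\min(1,\mu)\frac{\mathbb 1_{\{U<-u_0\}}}{1-U^2}.$$

For $k\geqslant5$ it follows that

$$\mathbb P(L_t)\leqslant K_1A_k(1-u_0^2)^{(k-5)/2}\min(1,\mu),$$

which is at most $\frac14\gamma\min(1,\mu)$ when $K$ is large. Together with inequalities (A.9) and (A.10), this gives $\mathbb P(M_t)\leqslant\alpha-\frac12\gamma\min(1,\mu)<\alpha$. ∎

### A.4. Proof of proposition 1

Consider any sequence of triples $(k,f,a)$ along which $\rho=s/(k\sigma)\to\infty$, and take $t^2=k\rho$. It suffices to show that the coverage probability of the recentred sphere of radius $c=1$ tends to $\frac12$.

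Since $\mathbb P(\log Q>0)=\alpha<\frac12$, Chebyshev's inequality gives $|\mathbb E\log Q|\leqslant\sigma\alpha^{-1/2}$. Hence $Q-1=O_p(\sigma)$ and $\xi=O_p\{1/(k\rho)\}$.

For $t>1$, the sphere covers $\theta$ exactly when $C_1^-(X)$ does. By lemma 1, this happens when $Q<1+s$ and

$$k^{1/2}U\geqslant\frac{k^{1/2}\{\kappa\xi-(Q+1-s)\}}{2tR}.$$

The first event has probability tending to 1, and the right-hand side above is $O_p(\rho^{-1/2})$. The variable $k^{1/2}U$ is symmetric, with density at most $(2\pi)^{-1/2}$. The result follows. ∎

### A.5. Proof of theorem 2

Let $d=s-1/k$. The sets $C_d(X)$ increase with $d$, so by lemmas 1 and 2(a) it suffices to prove that $\mathbb P(M_t)<\alpha$ for all $t$.

Suppose first that $\kappa\geqslant1$. Condition (A.3) holds with $\chi=\frac34$, because

$$\tfrac12(r-1)^2(r+1)+r^2-\tfrac34r=\tfrac12r^3+\tfrac12r^2-\tfrac54r+\tfrac12>0.035>1/k.$$

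Here the minimum of the cubic over $r>0$ is attained at $r=(34^{1/2}-2)/6$.

The finite part of the distribution of $\xi$ has density $\tilde h(x)=h(q)(1+s-q)^2/s$ at $x=(q-1)/(1+s-q)$, with $\tilde h(x)=0$ for $x\leqslant-1/(1+s)$. Put $\lambda=3k/\{8(1+s)\}$. Since $\mathrm dq/\mathrm dx=(1+s-q)^2/s$, condition (3.3) says that $\tilde h(x)e^{\lambda x}$ is non-decreasing. Hence, for $x$ of either sign,

$$\mathbb P(\xi>x)=\alpha-\int_0^x\tilde h(v)\,\mathrm dv\leqslant\alpha+\frac{\tilde h(0)}\lambda(e^{-\lambda x}-1).$$

By inclusion (A.4), independence and bounds (A.2),

$$\mathbb P(M_t)\leqslant\alpha+\frac{\tilde h(0)}\lambda\Bigl[\exp\Bigl\{-\frac\lambda\kappa\Bigl(\frac34-\frac{2\lambda t^2}{k\kappa}\Bigr)\Bigr\}-1\Bigr].$$

This is less than $\alpha$, since $t^2/\kappa=1+d/\kappa<1+s$.

Now suppose that $\kappa\leqslant1$, and note that $t^2\leqslant s+\kappa$. Let $4u^2s+2/k\leqslant Q\leqslant1$ and $U\geqslant-u$. Then $2tRU\geqslant-Q/2-2u^2(s+\kappa)$ and $-\xi\geqslant(1-Q)/2$, so

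$$2tRU+Q-\frac1k-\kappa\xi\geqslant\frac Q2-2u^2s-\frac1k+\kappa\Bigl(\frac{1-Q}2-2u^2\Bigr).$$

The right-hand side is linear in $\kappa$. It is non-negative at $\kappa=0$ and at least $1/18-1/k>0$ at $\kappa=1$. Thus $M_t$ does not occur.

If $1<Q\leqslant1+s/2$, then $0<\xi\leqslant Q-1/k$, because $\xi$ is convex in $Q$ and the upper bound holds at both end points. So $M_t$ does not occur if also $U\geqslant0$. Altogether,

$$\mathbb P(M_t)\leqslant\mathbb P(Q<4u^2s+2/k)+(1-\alpha)\mathbb P(U>u)+\alpha-\tfrac12\mathbb P(1<Q\leqslant1+s/2),$$

which is less than $\alpha$ by condition (3.4). ∎

### A.6. Proof of corollary 2

Let $Y_m$ have the gamma distribution with shape $m\geqslant1$ and mean 1. Put $I(y)=y-1-\log y$, and let $\bar\Phi$ be the standard normal survival function. By Stirling's lower bound, the density of $Y_m$ is at most $\{m/(2\pi)\}^{1/2}y^{-1}e^{-mI(y)}$. It follows that

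$$\mathbb P(Y_m>y)\leqslant\bar\Phi[\{2mI(y)\}^{1/2}]\quad(y>1),\qquad\mathbb P(Y_m<y)\leqslant\frac{e^{-mI(y)}}{(2\pi m)^{1/2}(1-y)}\quad(0<y<1).\tag{A.11}$$

For the first bound, which is of the type given by Wallace (1959), substitute $z=\{2mI(v)\}^{1/2}$ and use $2I(v)\leqslant(v-1)^2$ for $v>1$. For the second, use $1/v\leqslant-I'(v)/(1-y)$ for $v<y$.

The survival function of $Y_m$ is log-concave, and its logarithm evaluated at $Y_m$ has mean $-1$. Jensen's inequality thus gives the familiar bound $\mathbb P(Y_m>1)\geqslant1/e$. So the upper $\alpha$-point $y_0$ of $Y_m$ exceeds 1 when $\alpha\leqslant\frac13$, and log-concavity yields

$$\mathbb P(Y_m>y_0+v)\leqslant e\,\alpha\,\mathbb P(Y_m>1+v),\qquad v>0.\tag{A.12}$$

We also need

$$\frac{y(1-y)^2}{2+3y}<\frac1{15},\qquad0\leqslant y\leqslant1.\tag{A.13}$$

This is clear for $y\leqslant0.1$, and otherwise follows from $y(1-y)^2\leqslant4/27$. In both parts we apply theorem 2 with $u=\frac13$.

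(a) Here $\|X-\theta\|^2=kY_{k/2}$, so $c^2>k>a$ and $\nu=(c^2-k)/2>0$. Put $\omega=e^{-(k-40)/29}$. By hypothesis, $\omega\leqslant1$ and $\alpha\geqslant0.05\omega$. Bounds (A.1) and (A.11) give

$$\begin{aligned}\mathbb P(Y_{k/2}>1.425)&\leqslant0.047\omega,&\qquad e\,\mathbb P(Y_{k/2}>1.475)&\leqslant0.087\omega,\\ \mathbb P(Y_{k/2}<0.5)&\leqslant0.0038\omega,&\mathbb P(U>\tfrac13)&\leqslant0.0193\omega.\end{aligned}$$

To check these, evaluate the bounds at $k=40$. Each bound divided by $\omega$ decreases in $k$, because $e^{z^2/2}\bar\Phi(z)$ decreases and each of $I(1.425)$, $I(1.475)$, $I(0.5)$ and $\log(9/8)$ exceeds $2/29$.

The first inequality gives $c^2\leqslant1.425k\leqslant3a/2$, so $s\geqslant\frac23$. The right-hand side of condition (3.3) is thus at least $3k/20$. With $y=q-s$, the left-hand side is

$$\frac{k-2}2\,\frac{y(1-y)^2}{s(s+y)}+2(1-y).$$

For $y\leqslant0$ this is at most $(k-2)y/2+2(1-y)\leqslant2$. For $y>0$ it suffices to prove that

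$$\frac{9(k-2)}4\,\frac{y(1-y)^2}{2+3y}+2(1-y)\leqslant\frac{3k}{20}.$$

By inequality (A.13), the right-hand side grows faster in $k$ than the left, so we need only take $k=40$. The inequality is then $85.5y^3-177y^2+69.5y-8\leqslant0$. The maximum of this cubic on $[0,1]$ occurs at $y=0.237\ldots$ and is less than $-0.3$.

For condition (3.4), note that $c^2(4s/9+2/k)\leqslant4(k-2)/9+3\leqslant k/2$. Its left-hand side is therefore at most

$$0.0038\omega+0.0193\omega(1-0.05\omega)\leqslant\omega(0.0231-0.0009\omega).$$

Since $a/(2k)\geqslant0.475$, inequality (A.12) shows that its right-hand side is at least

$$\tfrac12\alpha(1-0.087\omega)\geqslant\omega(0.025-0.0022\omega),$$

which is larger because $\omega\leqslant1$.

(b) Here $\|X-\theta\|=kY_k/(k+1)^{1/2}$. Thus

$$Q=Y_k^2/y_0^2,\qquad\nu=k(y_0-1)/2>0,\qquad sy_0^2=(k-2)(k+1)/k^2\in[0.98,1].$$

Bounds (A.11) give $\mathbb P(Y_k>1.25)<0.04$, so $y_0<1.25$ and $\frac58<s<1$. By the arithmetic–geometric mean inequality,

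$$-\frac{h'(q)}{h(q)}=\frac12\Bigl\{\frac{(k+1)(k-2)}{sq}\Bigr\}^{1/2}-\frac{k-2}{2q}\leqslant\frac{k-2}4\Bigl(\frac1s-\frac1q\Bigr)+\frac3{4s}.$$

With $y=q-s$, the left-hand side of condition (3.3) is therefore at most

$$\frac{k-2}4\,\frac{y(1-y)^2}{s(s+y)}+1.2(1-y)^2+2(1-y).$$

For $y\leqslant0$ this is at most $3.2+\{(k-2)/4-5.6\}y\leqslant3.2$. For $y>0$ we have $s(s+y)\geqslant25(2+3y)/128$, so by inequality (A.13) it is at most $0.086k+3.2$. The right-hand side exceeds $0.144k$, so condition (3.3) holds for $k\geqslant60$.

Finally, $Q<4s/9+2/k$ implies that $Y_k<0.71$. By bounds (A.11) and (A.1), the left-hand side of condition (3.4) is less than $0.008+0.005$. Also, $Q>1+s/2$ implies that $Y_k>(y_0^2+0.49)^{1/2}>y_0+0.18$. By bounds (A.11) and (A.12), this has probability at most $0.26\alpha$. The right-hand side of condition (3.4) is thus at least $0.37\alpha\geqslant0.0185$. ∎

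### A.7. Proof of theorem 3

Put $\beta=2(k-2)/k$. By equation (2.1), $b/s=\beta+O(s)$ as $s\to0$. For small $s$, the squared radius of $C(x)$ is therefore at least $1-2s$, equals 1 when $\|x\|\geqslant2$, and is

$$1-s(2-\beta\|x\|^2)_++O(s^2)\tag{A.14}$$

uniformly in $x$.

*Step 1: $t\geqslant3$.* If $\|T_S^+(x)-\theta\|\leqslant1$, then $\|x\|\geqslant2$. So the coverage probability equals that of the recentred sphere of radius 1. We differentiate it with respect to $s$ along rays, following Hwang and Casella (1984) and Hwang and Chen (1986).

Suppose that the ray from the origin with unit direction $v$ meets the unit ball about $\theta$ at distances in $[l_-,l_+]$, where $2\leqslant l_-<l_+\leqslant2l_-$. Its contribution to the coverage probability is

$$\int_{r_-}^{r_+}r^{k-1}f(\|rv-\theta\|^2)\,\mathrm dr,\qquad r_\pm-s/r_\pm=l_\pm.$$

With $q_\pm=\|r_\pm v-\theta\|^2\in[\frac14,\frac94]$, the derivative of this integral with respect to $s$ is

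$$\frac{r_+^{k-2}f(q_+)}{1+s/r_+^2}-\frac{r_-^{k-2}f(q_-)}{1+s/r_-^2}.$$

Let $\Lambda=r_+/r_-\in(1,2]$. Since $l_++l_-=2v^{\mathrm T}\theta$, we have $q_+-q_-=s(\Lambda-1/\Lambda)\leqslant3s\log\Lambda$. If $L$ bounds $|f'/f|$ on $[\frac14,\frac94]$, then $f(q_+)/f(q_-)\geqslant\Lambda^{-3sL}$, so the derivative is positive while $3sL<k-2$. Integrating from $s=0$, and then over $v$, shows that for small $s$ the coverage probability exceeds $1-\alpha$ for all $t\geqslant3$.

*Step 2: an expansion for $t\leqslant3$.* Let $\Omega$ be uniform on the unit sphere, and define

$$\phi(x)=\frac{2x^{\mathrm T}(x-\theta)}{\|x\|^2}-(2-\beta\|x\|^2)_+,\qquad J(t)=\mathbb E\,\phi(\theta+\Omega).$$

Let $D(x)=\mathbb 1_{\{\theta\in C(x)\}}-\mathbb 1_{\{\theta\in C^0(x)\}}$, which vanishes for $\|x\|>5$. Fix $\rho\in(0,\frac12]$ and a continuous radial function $\chi_\rho:\mathbb R^k\to[0,1]$ which is 0 for $\|x\|\leqslant\rho/2$ and 1 for $\|x\|\geqslant\rho$.

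On $\rho/2\leqslant\|x\|\leqslant5$, expressions (A.5) and (A.14) show that $\theta\in C(x)$ if and only if

$$\|x-\theta\|^2\leqslant1+s\phi(x)+O(s^2),$$

with a remainder that is uniform in $x$ and $t$. In this region $D$ is thus supported within $O(s)$ of the unit sphere about $\theta$. Integrating in polar co-ordinates about $\theta$ and using uniform continuity gives

$$s^{-1}\mathbb E\{\chi_\rho(X)D(X)\}\to h(1)\,\mathbb E\{(\chi_\rho\phi)(\theta+\Omega)\}\tag{A.15}$$

as $s\to0$, uniformly in $t\leqslant3$.

Next we bound the loss near the origin. If $\|x\|\leqslant\frac12$ and $D(x)=-1$, then

$$0\leqslant1-\|x-\theta\|^2\leqslant3s/\|x\|^2.$$

This is trivial when $\|x\|^2\leqslant s$, and otherwise follows from equation (A.5) and the lower bound $1-2s$ on the squared radius. Any sphere meets a ball of radius $r$ in a set of area $O(r^{k-1})$. Hence the points just described with $r/2<\|x\|\leqslant r$ have volume $O(sr^{k-3})$. Summing over $r=\rho,\rho/2,\ldots$ and using the boundedness of $f$, we find for $k\geqslant4$ that

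$$\mathbb E[\{1-\chi_\rho(X)\}D(X)]\geqslant-K_2s\rho^{k-3},$$

where $K_2$ does not depend on $s$, $\rho$ or $t$.

On the unit sphere about $\theta$ we have $|\phi(x)|\leqslant2/\|x\|+2$. The same area estimate then shows that the limit in expression (A.15) is $h(1)J(t)+O(\rho^{k-2})$, uniformly in $t$. In particular, $J$ is continuous. Letting $\rho\to0$, we conclude for $k\geqslant4$ that

$$\liminf_{s\to0}\ \inf_{t\leqslant3}\ s^{-1}\mathbb ED(X)\geqslant h(1)\min_{t\leqslant3}J(t).$$

*Step 3: the sign of $J$.* Let $k\geqslant4$, so that $\beta\geqslant1$, and put $S=\|\theta+\Omega\|^2$. By the divergence theorem, the mean of $2x^{\mathrm T}(x-\theta)/\|x\|^2$ over the unit sphere about $\theta$ equals $\beta$ times the mean of $\|x\|^{-2}$ over the unit ball about $\theta$. Since $\|x\|^{-2}$ is superharmonic for $k\geqslant4$, its mean over the ball is at least its mean over the sphere. This comparison is familiar from point estimation (Brandwein and Strawderman, 1991). Hence

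$$J(t)\geqslant\mathbb E\{\beta/S-(2-\beta S)_+\}.$$

The integrand is positive whenever $S\neq1$, so $J(t)>0$ for $t>0$. Directly, $J(0)=\beta>0$. With steps 1 and 2, this proves part (a).

Finally, let $k=3$ and $t=\frac32$. Then $D(x)=0$ for $\|x\|<\frac12$, so expression (A.15) with $\rho=\frac12$ gives $s^{-1}\mathbb ED(X)\to h(1)J(\frac32)$. Now $S$ is uniform on $[\frac14,\frac{25}4]$, and $2(\theta+\Omega)^{\mathrm T}\Omega=S-\frac54$. Therefore

$$J(\tfrac32)=1-\tfrac54\,\mathbb E(S^{-1})-\mathbb E(2-\tfrac23S)_+=1-\tfrac5{12}\log5-\tfrac{121}{288}<-0.09,$$

which proves part (b). ∎
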